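# A square-root law for the cost of repairing a series system with defective spare parts

Claude

*Autonomous unpublished manuscript*

## Abstract

A series system works only when all its components work. It can be repaired by replacing components until the failure disappears, and for independent faults Srinivas showed that the best order is found by sorting. His model assumes that spares always work. We ask what happens when each spare is independently defective with a known probability and removed parts are discarded, so that a replacement can break a healthy component unnoticed.

For independent faults, a sorting rule remains optimal if the defect probabilities are proportional to the costs and do not exceed the fault probabilities. In general, a single component with unreliable spares makes the problem NP-hard. Our main result determines the optimal expected cost within absolute constant factors, for all costs, all defect probabilities and any joint distribution of the initial faults. The answer is governed by the square of a sum of square roots. For independent faults, or a single fault, it gives a polynomial time constant-factor approximation, whereas every cyclic order can be exponentially worse than optimal. For independent faults we also obtain a constant factor against adaptive strategies that pay for inspections, provided that spares of inspectable components are defective with probability at most 1/2.

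## 1 INTRODUCTION

A repair strategy should return a broken system to service at low expected cost. [Srinivas, 1995] solves this problem for a series system with independent faults in which only the status of the whole system is observed. If component $i$ costs $c_i$ to replace and is faulty with probability $p_i$, one should replace components in increasing order of $c_i(1-p_i)/p_i$.

This protocol replaces many healthy components, which does no damage as long as spares always work. Suppose, however, that a mechanic changes the fuel pump of a car whose real problem is the ignition. If the new pump is defective, the car now has two faults, and the mechanic sees exactly what he would have seen otherwise. After a full pass the car may still not start, and any of the new parts may be to blame. Which parts should be changed again, how often, and what will the repair cost?

Progress is no longer monotone in this setting. A strategy is an infinite sequence, and the optimal cost can be exponential in the number of components. We show that this cost nevertheless has a simple description. To each set $A$ of components we attach an explicit number $h(A)$, a sum of costs plus the square of a sum of square roots. Once the components of $A$ have been disturbed, $h(A)$ is, up to constant factors, the price of making them all work at the same time. Near-optimal repair then reduces to a series of knapsack problems, which we solve for independent faults and for a single fault. The constants are large (the approximation factor is 500), but they depend on nothing in the instance.

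Section 2 sets up the model. Section 3 finds the exact optimum in a case that contains Srinivas's theorem, and proves NP-hardness. Section 4 analyzes $h$, and Section 5 derives the main theorem and the algorithm. Section 6 adds inspections. We close with a discussion of earlier work.

## 2 DEFINING THE REPAIR PROBLEM

The components form the set $N=\{1,\dots,n\}$. A random set $F\subseteq N$ of the *original* parts is faulty. We speak of *independent faults* if each $i$ lies in $F$ independently with probability $p_i\in(0,1)$, and we write $q_i=1-p_i$.

Replacing component $i$ costs $c_i>0$. The old part is discarded and a spare is installed. The spare is defective with probability $b_i\in[0,1)$, independently of everything else. We write

$$a_i=1-b_i,\qquad o_S=\prod_{i\in S}\frac{b_i}{a_i},\qquad c(S)=\sum_{i\in S}c_i,$$

and use the last convention for sums of other quantities as well.

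The system status is observed free of charge at the start and after each replacement. We stop when all installed parts are good. Since every earlier observation is "still broken", a deterministic strategy is an infinite sequence $T=\langle i_1,i_2,\dots\rangle$ of components. Randomized strategies are mixtures of these and do no better. Let $EC(T)$ be the expected cost and $OPT$ its infimum. Conditioning on the system being initially broken only divides all costs by $P(F\ne\emptyset)$.

A strategy is *cyclic* if it repeats one permutation of $N$ forever. In the analysis we often let a sequence run on after the system has been repaired.

### 2.1 AN IDENTITY FOR THE STOPPING TIME

Call a set $A$ *fresh* if its installed parts are defective independently with the probabilities $b_i$. Suppose $A$ is fresh at step 0 and a fixed sequence of replacements follows.

Let $E_t$ be the event that all of $A$ is good after step $t$. Its probability is $Q=\prod_{i\in A}a_i$ for every $t$. For $s\le t$, let $M(s,t)$ be the set of members of $A$ that are not replaced in steps $s+1,\dots,t$. Define the symmetric kernel

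$$K(s,t)=K(t,s)=\prod_{i\in M(s,t)}\frac1{a_i}=\sum_{S\subseteq M(s,t)}o_S. \tag{1}$$

Given $E_s$, the event $E_t$ depends only on spares installed after step $s$. Its conditional probability is therefore $QK(s,t)$, whatever happened before step $s$.

Let $f_s$ be the probability that $E_s$ is the first of these events to occur. Decomposing $E_t$ according to this first occurrence and dividing by $Q$ gives

$$\sum_{s\le t}f_sK(s,t)=1\qquad\text{for every }t. \tag{2}$$

## 3 WHEN SORTING IS STILL OPTIMAL

Assume independent faults, and suppose that $b_i=\kappa c_i\le p_i$ for all $i$ and some $\kappa\ge0$. We show that a cyclic strategy is optimal.

Put $w_i=(p_i-b_i)/a_i$, so that $q_i=(1-w_i)a_i$. We may regard each original as *worn* with probability $w_i$ and, independently, defective with probability $b_i$. It is faulty if it is either.

Fix a strategy of finite expected cost and condition on the worn set. Let $\tau$ be the step at which the last worn part is removed, with $\tau=0$ if there is none. The process cannot stop before step $\tau$, and $N$ is fresh at that step. The cost thus splits into two parts.

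The first part is the cost of the first $\tau$ steps. Deleting repeated replacements can only lower it. What remains is Srinivas's problem with fault probabilities $w_i$. By his theorem, this part is minimized by any sequence that begins with the components in increasing order of

$$\frac{c_i(1-w_i)}{w_i}=\frac{c_iq_i}{p_i-b_i},$$

where division by zero gives $\infty$.

The second part is the cost from a fresh start. It vanishes if $\kappa=0$, so let $\kappa>0$ and renumber the steps from $\tau$. By Equation 2, the process is still running after step $t$ with probability $\sum_{s\le t}f_s(K(s,t)-1)$. Hence the second part equals

$$\sum_s f_s\sum_{t\ge s}c_{i_{t+1}}\bigl(K(s,t)-1\bigr). \tag{3}$$

Because the expected cost is finite, $\sum_sf_s=1$ and every component is replaced infinitely often.

In the inner sum, keep only the terms in which a component is replaced for the first time since step $s$. Label the components $1,\dots,n$ in that order and put $R_k=\prod_{j\ge k}1/a_j$. The retained terms add up to $\sum_kc_k(R_k-1)$. Since $\kappa c_kR_k=R_k-R_{k+1}$, this sum telescopes to $(1/Q-1)/\kappa-c(N)$, where $Q=\prod_{i\in N}a_i$. This value does not depend on the order.

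The omitted terms are nonnegative. For a cyclic strategy they are zero, since $K(s,t)=1$ after a full cycle. Every tail of a cyclic strategy is cyclic, so one strategy minimizes both parts.

**Theorem 1.** *Suppose the faults are independent and $b_i=\kappa c_i\le p_i$ for all $i$. Then it is optimal to cycle through the components in increasing order of $c_iq_i/(p_i-b_i)$.*

### 3.1 A SANITY CHECK: TWO SPECIAL CASES

For $\kappa=0$, Theorem 1 is Srinivas's rule.

For identical components with $c_i=1$ and $p_i=b_i=1-a$, it says that round robin is optimal among all sequences, with cost

$$\sum_{k=1}^n(a^{-k}-1). \tag{4}$$

This is the classical mean waiting time for $n$ consecutive successes [Feller, 1968], less the $n$ parts that are already installed.

### 3.2 ONE COMPONENT WITH UNRELIABLE SPARES

Without proportionality, exact optimization is hard. We reduce from Partition, which asks whether positive integers $g_1,\dots,g_m$ with sum $G$ have a subset with sum $G/2$.

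Let $\eta=1/(CG^3)$, where $C\ge2$ is a sufficiently large absolute integer constant. Put $u_j=\eta g_j$ and $U=\eta G\le1/2$. Create *ordinary* components $j=1,\dots,m$ and a special component $0$ with

$$p_j=\frac{u_j}{1+u_j},\quad b_j=0,\quad c_j=u_j-\frac{u_j^2}8;\qquad\quad p_0=\frac12,\quad b_0=\frac15,\quad c_0=\frac{16-2U}{25}.$$

We first show that it suffices to consider a permutation followed by $0,0,\dots$. A strategy of finite expected cost contains every component, and contains $0$ infinitely often. Repeats of ordinary components can be deleted.

Suppose a repeat of $0$ is immediately followed by an ordinary $j$, and exchange the two. The installed parts after the pair are unchanged. If the old strategy stops within the pair, so does the new one, because the spare for $j$ is perfect. Later costs therefore do not increase.

Within the pair, the expected cost changes by $c_j\alpha-c_0\beta$. Here $\alpha$ is the probability that the old strategy stops at this $0$, and $\beta$ is the probability that the new one stops at $j$.

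- Stopping at this $0$ requires the previous spare of $0$ to be defective, so $\alpha\le1/5$.
- The new strategy stops at $j$ if that spare is good and $j$ is the only faulty ordinary original. So $\beta\ge\frac45u_j\prod_{k\ge1}q_k\ge\frac25u_j$.

As $c_0\ge3/5$ and $c_j\le u_j$, the change is negative. Finitely many exchanges give the claimed form.

Now fix such a strategy. Let $S$ be the set of components after $0$ in the permutation, and put $Q_S=\prod_{j\in S}q_j$ and $\psi=\sum_{j\in S}u_j^2$. Let $Q_k$ be the product of the $q$'s over component $k$ and all components after it. Then

$$EC=\sum_{k}c_k(1-Q_k)+\frac15\sum_{j\in S}c_j\Bigl(Q_j-\frac{Q_S}2\Bigr)+\frac{c_0}4\Bigl(1-\frac{Q_S}2\Bigr). \tag{5}$$

The first term is the cost with perfect spares. The second counts ordinary replacements caused only by a defective first spare of $0$. The third counts the final repeats of $0$.

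First evaluate Equation 5 with $u_j$ in place of each ordinary $c_j$. Each $u_jQ_j$ is the difference of two consecutive products, so

$$\sum_{j\ge1}u_jQ_j=1-\prod_{k\ge0}q_k-\frac{Q_S}2,\qquad \sum_{j\in S}u_jQ_j=1-Q_S .$$

Up to a term independent of the permutation, Equation 5 then equals $-Q_S\,(1+u(S)-U/2)/10$. Substituting $Q_S=1-u(S)+(u(S)^2+\psi)/2+O(U^3)$ turns this into a constant plus

$$\frac{(u(S)-U/2)^2-\psi}{20}+O(U^3).$$

Next restore the corrections $-u_j^2/8$. Component $j$ is replaced with probability $1/10+O(U)$ if $j\in S$, and with probability $1/2+O(U)$ otherwise. The corrections therefore contribute a constant plus $\psi/20+O(U^3)$. We obtain

$$EC=\theta+\frac{(u(S)-U/2)^2}{20}+O(U^3),$$

where $\theta$ is a rational number computable in polynomial time and the implied constant is absolute.

The squared term is zero for a partition and at least $\eta^2/80$ otherwise, while $U^3=\eta^2/C$. Hence $OPT\le\theta+\eta^2/160$ exactly when a partition exists.

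**Theorem 2.** *Computing $OPT$ is NP-hard for independent faults, even if $b_i\le p_i$ for all $i$ and only one $b_i$ is nonzero.*

## 4 THE COST OF RESTORING A SET OF COMPONENTS

From now on, number the components in nondecreasing order of $r_i=c_i/b_i$, with those having $b_i=0$ last. For $A\subseteq N$ and $i\in A$ put

$$R_i=\prod_{j\in A,\ j\ge i}\frac1{a_j},\qquad \ell_i=\sqrt{c_ib_iR_i},\qquad L=\sum_{i\in A}\ell_i .$$

We define

$$h(A)=c(A)+\frac{L^2}4=\sum_{i\in A}c_i+\frac14\Bigl(\sum_{i\in A}\sqrt{c_ib_iR_i}\Bigr)^2. \tag{6}$$

Enlarging $A$ cannot decrease $h(A)$. We will use the identity

$$\sum_{S\subseteq A,\ \min S=i}o_S=b_iR_i. \tag{7}$$

We show that a budget of $h(A)$ buys a constant chance of making all of $A$ good, and that a much smaller budget does not.

### 4.1 A NESTED SCHEDULE

Let $A$ be nonempty. Let $\nu_i$ be the least power of two that is at least $\max\{1,L\ell_i/(8c_i)\}$, and let $\nu=\max_i\nu_i$.

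A *round on $A$* has ticks $t=0,\dots,\nu-1$. At tick $t$ we replace every $i\in A$ for which $\nu/\nu_i$ divides $t$. All of $A$ is replaced at tick 0, after which the parts change like the wheels of an odometer. The round costs

$$\sum_ic_i\nu_i\le\sum_ic_i\Bigl(1+\frac{L\ell_i}{4c_i}\Bigr)=h(A).$$

Let $Z$ count the ticks after which all of $A$ is good. Treating ticks as steps, we have $EZ=\nu Q$ and $EZ^2=Q^2\sum_{s,t}K(s,t)$.

For nonempty $S$, the fraction of ordered pairs of ticks that see the same parts throughout $S$ is $1/\max_{i\in S}\nu_i$. Equations 1 and 7 give

$$\frac{EZ^2}{(EZ)^2}=1+\sum_{S\ne\emptyset}\frac{o_S}{\max_{i\in S}\nu_i}\le1+\sum_i\frac{b_iR_i}{\nu_i}\le9. \tag{8}$$

For the last step, note that $b_iR_i/\nu_i=\ell_i^2/(c_i\nu_i)\le8\ell_i/L$. (If $L=0$, the sum vanishes.) Finally, $P(Z>0)\ge(EZ)^2/EZ^2$ by Cauchy–Schwarz.

**Lemma 1.** *A round on $A$ costs at most $h(A)$. Whatever the initial state, with probability at least $1/9$ it passes through a state in which all of $A$ is good.*

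### 4.2 A BOUND FOR EVERY SCHEDULE

Let a nonempty set $A$ be fresh at step 0. Consider any finite sequence that replaces each $i\in A$ exactly $m_i$ times, and let

$$x\ge c(A)+\sum_{i\in A}c_im_i.$$

We bound $\pi=\sum_sf_s$, the probability that all of $A$ is good at some step.

Multiplying Equation 2 by $f_t$ and summing gives $\sum_{s,t}f_sf_tK(s,t)\le2\pi$. The replacements within a set $S$ cut the steps into $1+m(S)$ intervals. By Cauchy–Schwarz, the sum of $f_sf_t$ over pairs lying in a common interval is at least $\pi^2/(1+m(S))$. Expanding $K$ by Equation 1, we find

$$\pi\le\frac2D,\qquad\text{where}\quad D=\sum_{S\subseteq A}\frac{o_S}{1+m(S)}. \tag{9}$$

It remains to prove that $h(A)\le Dx$, however the counts $m_i$ are chosen. Relabel the members of $A$ with $b_i>0$ as $1,\dots,k$, keeping their order. If there are none, the claim is immediate.

Give the sets with $\min S=i$ probabilities proportional to $o_S$. Each $j>i$ then belongs to $S$ with probability $b_j$. Equation 7 and Jensen's inequality yield

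$$D-1\ge\sum_{i=1}^k\frac{b_iR_i}{1+\mu_i},\qquad\text{where}\quad\mu_i=m_i+\sum_{j>i}b_jm_j. \tag{10}$$

We next choose weights that convert the $\mu_i$ back into costs. Define

$$Y_0=0,\qquad Y_i=a_iY_{i-1}+b_ir_i,\qquad z_i=r_i-Y_{i-1}.$$

Since the $r_i$ are nondecreasing, induction gives $0\le Y_i\le r_i$ and $0\le z_i\le r_i$. Also $Y_i-Y_{i-1}=b_iz_i$. Consequently $\sum_ib_iz_i\le c(A)$, and

$$\sum_ib_iz_i\mu_i=\sum_jm_j\,(b_jz_j+b_jY_{j-1})=\sum_jc_jm_j .$$

Thus $\sum_ib_iz_i(1+\mu_i)\le x$. Combining this with Equation 10 by Cauchy–Schwarz gives

$$\Bigl(\sum_ib_i\sqrt{z_iR_i}\Bigr)^2\le(D-1)\,x. \tag{11}$$

The quantity $L=\sum_ib_i\sqrt{r_iR_i}$ has $r_i$ where Equation 11 has $z_i$. An individual $z_i$ can be far smaller than $r_i$, but the two sums differ by a factor of at most two. To see this, set $r_{k+1}=r_k$, $z_{k+1}=r_k-Y_k$ and $R_{k+1}=1$. Consider the potential

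$$v_i=\sqrt{R_i}\,\bigl(\sqrt{r_i}-\sqrt{z_i}\bigr),$$

which satisfies $v_1=0$ and $v_{k+1}\ge0$.

The function $r\mapsto\sqrt r-\sqrt{r-Y_i}$ is nonincreasing for $r\ge Y_i$, and $r_i-Y_i=a_iz_i$. Hence

$$\sqrt{r_{i+1}}-\sqrt{z_{i+1}}\le\sqrt{r_i}-\sqrt{a_iz_i}.$$

Multiplying by $\sqrt{R_{i+1}}=\sqrt{a_iR_i}$, we get

$$v_{i+1}-v_i\le b_i\sqrt{z_iR_i}-(1-\sqrt{a_i})\sqrt{r_iR_i}.$$

Summing over $i$ and using $1-\sqrt{a_i}\ge b_i/2$ gives $\sum_ib_i\sqrt{z_iR_i}\ge L/2$.

Equation 11 now shows that $h(A)\le c(A)+(D-1)x\le Dx$. Together with Equation 9, this proves the following.

**Lemma 2.** *Suppose a nonempty set $A$ is fresh, and a fixed sequence then spends at most $x-c(A)\ge0$ on replacements in $A$. The probability that all of $A$ is good at some step is at most $2x/h(A)$.*

## 5 THE OPTIMAL EXPECTED COST

Now let $F$ have an arbitrary distribution. Define

$$\varphi(x)=\min\{P(F\not\subseteq A):h(A)\le x\},\qquad V=\int_0^\infty\varphi(x)\,dx. \tag{12}$$

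Thus $\varphi(x)$ is the least probability of missing a fault when we confine ourselves to a set that budget $x$ can restore. We show that $V$ determines $OPT$ within constant factors.

**The lower bound.** Fix a strategy of finite expected cost. Let $A(F)$ be the set of components replaced up to and including the step that removes the last faulty original, with $A(\emptyset)=\emptyset$.

Condition on $F\ne\emptyset$. The process cannot stop before that step. At that step $A(F)$ is fresh, and at least $c(A(F))$ has been spent. Lemma 2 gives

$$P(\text{cost}\le x\mid F)\le\frac{2x}{h(A(F))}.$$

Integrating the complementary probability from $0$ to $h(A(F))/2$ yields $E[\text{cost}\mid F]\ge h(A(F))/4$.

The sets $A(F)$ form a chain under inclusion. If $h(A(F))\le x$, then $F$ is contained in the largest member of the chain with $h\le x$. Therefore $P(h(A(F))>x)\ge\varphi(x)$. Integrating over $x$ gives $EC\ge V/4$.

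**The upper bound.** For each integer $k$, choose $A_k$ attaining $\varphi(2^k)$. Take $A_k=N$ once $2^k\ge h(N)$. For all sufficiently small $k$, the set $A_k$ is empty.

We cannot simply restore these sets in turn. Work on one set may leave defective spares outside the next, and the union of two sets can be far more expensive than either. We therefore use the intersections

$$B_k=\bigcap_{j\ge k}A_j .$$

These sets increase with $k$ and satisfy $h(B_k)\le2^k$. The strategy runs phases in increasing order of $k$. Phase $k$ consists of twelve rounds on $B_k$.

Condition on $F\ne\emptyset$, and let $k^*$ be the least $k$ with $F\subseteq B_k$. The phases before $k^*$ cost at most $12\cdot2^{k^*}$ in total.

In any phase $k\ge k^*$, every component outside $B_k$ holds an untouched, good original. By Lemma 1, each round then repairs the system with probability at least $1/9$, regardless of the past. Since $(8/9)^{12}<1/4$, phase $k^*+j$ is reached with probability at most $4^{-j}$. If it is reached, it uses at most nine rounds in expectation. Hence

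$$E[\text{cost}\mid F]\le12\cdot2^{k^*}+\sum_{j\ge0}4^{-j}\cdot9\cdot2^{k^*+j}=30\cdot2^{k^*}. \tag{13}$$

By the minimality of $k^*$, we have $F\not\subseteq A_{k^*-1}$. As $\varphi$ is nonincreasing,

$$EC\le30\sum_k2^{k+1}\varphi(2^k)\le120\,V.$$

**Theorem 3 (square-root law).** *For all costs, all defect probabilities and every distribution of the initial faults,*

$$V/4\ \le\ OPT\ \le\ 120\,V,$$

*where $V$ is given by Equations 6 and 12.*

### 5.1 COMPUTING A STRATEGY

Suppose the data are rational, and the faults are independent or there is exactly one fault. For any fixed $\varepsilon>0$, we find sets with

$$h(A_k)\le(1+\varepsilon)2^k\qquad\text{and}\qquad P(F\not\subseteq A_k)\le\varphi(2^k).$$

Only the $k$ with $\min_ic_i\le2^k<h(N)$ need attention, and there are polynomially many of them.

Scan the components in order, maintaining the pair $(c(A),L)$ for a partial set $A$. Excluding $i$ leaves the pair unchanged. Including $i$ performs the update

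$$c(A)\leftarrow c(A)+c_i,\qquad L\leftarrow\frac{L+\sqrt{c_ib_i}}{\sqrt{a_i}} .$$

After each update, round the nonzero coordinates up to integer powers of $1+\delta$, losing a factor of at most $(1+\delta)^2$. The slack allows square roots to be computed approximately. The stored values remain upper bounds, and they exceed the true values by a factor of at most $(1+\delta)^{2n}$. We take $\delta=\Theta(\varepsilon/n)$, so there are polynomially many rounded pairs.

For each rounded pair, keep the partial set with the best score. With independent faults, we maximize the product of $q_i$ over the excluded components. With a single fault, we maximize the probability that it lies in an included component. At the end, take the best set whose rounded value of $h$ is at most $(1+\varepsilon)2^k$. A set attaining $\varphi(2^k)$ passes this test, so the chosen set has both required properties.

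The proof of Lemma 1 also works with rational upper estimates of the $\ell_i$, with $L$ taken to be their sum. The resulting strategy therefore costs at most $120(1+O(\varepsilon))V$, which is at most $480(1+O(\varepsilon))\,OPT$. It is described by the sets $B_k$ and their counts $\nu_i$, and it is executed with a binary counter.

**Theorem 4.** *For independent faults, or a single fault, one can compute in polynomial time a description of a deterministic strategy with expected cost at most $500\cdot OPT$. Each successive replacement is generated from the description in polynomial time.*

### 5.2 AN EXAMPLE

Take independent faults with $p_i=b_i=1/2$ and $c_i=2^i$. For $A=N$, every $\ell_i$ equals $2^{n/2}$, so

$$h(N)=2^{n+1}-2+n^22^{n-2}.$$

Any proper subset of $N$ misses a fault with probability at least $1/2$. Hence $h(N)/2\le V\le h(N)$, and

$$OPT=\Theta(n^2\,2^n).$$

By Equation 4, a cyclic strategy makes $2^{n+1}-2-n$ replacements on average. At least one in every $n$ consecutive replacements costs $2^n$. Every cyclic order, including the repetition of Srinivas's order, therefore costs $\Omega(4^n/n)$.

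## 6 ALLOWING INSPECTION

Now let component $i$ be inspectable at cost $d_i>0$, with $d_i=\infty$ if inspection is impossible. An inspection reveals the state of the installed part. Strategies may adapt to the results, and we write $OPT'$ for the infimum of their expected costs.

With perfect spares, an inspection that costs more than the part is useless. That is no longer so. To *certify* a component, we inspect it, and then replace and reinspect it until it is good. For identical components with $c_i=1$, $p_i=b_i=1/2$ and $d_i=d$, certifying everything costs at most $n(2d+1)$ in expectation. By Equation 4, this beats every strategy without inspections until $d$ is about $2^n/n$.

Assume that the faults are independent and that $b_i\le1/2$ whenever $d_i<\infty$. Put

$$h'(A)=\min_{I\subseteq A}\bigl[d(I)+h(A\setminus I)\bigr],\qquad W=\sum_ip_ic_i .$$

Define $\varphi'$ and $V'$ by Equation 12, with $h'$ in place of $h$.

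**The lower bound.** Every faulty original must be replaced, so $OPT'\ge W$.

Next fix a deterministic adaptive strategy and a budget $x$. Simulate the strategy with true inspection results, but always report that the system is broken. Halt when it has no next action, or when its next action would exceed the budget. A real run that finishes within the budget is an initial segment of this simulation.

Condition on the record $\omega$ of the simulation, and let $I$ be the set of components it inspects. Then $d(I)\le x$. Whether the record equals $\omega$ depends only on the parts belonging to $I$. The other components thus retain their prior distribution, and they undergo a fixed sequence of replacements.

As this sequence proceeds, the sets of components outside $I$ replaced so far form a chain starting at $\emptyset$. Let $J$ be its largest member with $h(J)\le4x$. If $F\not\subseteq I\cup J$, there are two possibilities:

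- Some faulty original outside $I$ is never removed. Then the repair does not finish within the budget.
- The last such original is removed when the replaced set has $h>4x$. By Lemma 2, the repair then finishes within the budget with probability at most $1/2$.

Since $h'(I\cup J)\le5x$, we conclude that $P(\text{cost}>x\mid\omega)\ge\varphi'(5x)/2$. Averaging over $\omega$ and integrating over $x$ gives $OPT'\ge V'/10$.

**The upper bound.** Choose $A_k$ attaining $\varphi'(2^k)$, together with $I_k\subseteq A_k$ such that $d(I_k)+h(A_k\setminus I_k)\le2^k$. Define $B_k$ and $k^*$ as in Section 5.

In phase $k$, first certify the uncertified members of $I_k\cap B_k$. Then run twelve rounds on the uncertified members of $B_k$, which form a subset of $A_k\setminus I_k$. Certified components are never touched again.

A certification uses at most $1+1/a_i\le3$ inspections in expectation, whatever the state of the installed part. The inspections and rounds of phase $k$ therefore cost at most $12\cdot2^k$ in expectation. They cost at most $9\cdot2^k$ when $k\ge k^*$. Equation 13 applies as before, so inspections and rounds together cost at most $120V'$.

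It remains to count the replacements made during certification. These occur only if certification starts on a bad part, and they then cost $c_i/a_i\le2c_i$ in expectation. The bad part is either a faulty original or a defective spare installed in a round. Faulty originals contribute at most $2W$. A spare of an inspectable component is defective with probability at most $1/2$, so such spares contribute at most the expected cost of the rounds. The total expected cost is at most $240V'+2W$.

The sets are computed as in Section 5.1, with the range of $k$ extended down to the cheapest action. The dynamic program gets a third option, which includes $i$, adds $d_i$ to the first coordinate and leaves $L$ unchanged. The resulting approximation factor is $2402(1+O(\varepsilon))$.

**Theorem 5.** *Suppose the faults are independent and $b_i\le1/2$ for every inspectable component. Then*

$$\max\{V'/10,\ W\}\ \le\ OPT'\ \le\ 240V'+2W.$$

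*A description of a strategy with expected cost at most $2500\cdot OPT'$ can be computed in polynomial time.*

## 7 DISCUSSION

The closest earlier work is [Srinivas, 1995]. Its sorting theorem is the case $\kappa=0$ of Theorem 1, and our proof uses it. [Kalagnanam & Henrion, 1988] order components by the ratio of cost to fault probability when there is a single fault. The same ratio, with defect probabilities in the denominator, orders the terms of Equation 6.

Decision-theoretic troubleshooting [Heckerman *et al*, 1995] has been extended to actions that may fail to remove a fault [Jensen *et al*, 2001]. Several variants are hard to solve [Vomlelová, 2003] or to approximate [Lín, 2013]. The framework as formulated by Lín assumes that actions introduce no new faults and that repeating a failed action is useless. Both assumptions fail here. We know of no earlier optimality or approximation result for the present model.

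The probabilistic tools come from potential theory. [Lyons, 1992] estimates percolation probabilities on trees by capacities, and [Benjamini *et al*, 1995] estimate hitting probabilities of Markov chains by capacities within a factor of two. The first-entrance argument behind Equations 2 and 9 is theirs, and Equation 8 is the matching second moment estimate. Those results concern a given process. The additional work in Section 4 is to optimize over all replacement sequences with unequal costs and to reduce the answer to Equation 6.

Square-root allocations of effort are familiar from multilevel Monte Carlo [Giles, 2008]. There the nested form of the estimator is given, whereas Lemma 2 must cover arbitrary schedules. Geometrically growing budgets are standard for restarts [Luby *et al*, 1993] and latency problems [Blum *et al*, 1994]. The dynamic program follows the rounding approach to knapsack of [Ibarra & Kim, 1975].

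### 7.1 REMAINING QUESTIONS

We have not optimized the constants, and Theorem 2 does not exclude an approximation scheme. We also do not know whether an eventually periodic optimal strategy always exists.

For dependent faults, Theorem 3 characterizes the optimal cost, but an algorithm needs a way to find the sets in Equation 12. Two extensions of the model are also open. One allows removed parts to be reinstalled. The other is Srinivas's hierarchy, in which whole subassemblies can be inspected or replaced.

## References

Benjamini, I., Pemantle, R. and Peres, Y. (1995). Martin capacity for Markov chains. *Annals of Probability* 23. arXiv:math/0404054.

Blum, A., Chalasani, P., Coppersmith, D., Pulleyblank, W., Raghavan, P. and Sudan, M. (1994). The minimum latency problem. *Proc. STOC*.

Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Chapter XIII. Wiley.

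Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Heckerman, D., Breese, J. S. and Rommelse, K. (1995). Decision-theoretic troubleshooting. *Communications of the ACM* 38.

Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22.

Jensen, F. V. *et al* (2001). The SACSO methodology for troubleshooting complex systems. *AI EDAM* 15.

Kalagnanam, J. and Henrion, M. (1988). A comparison of decision analysis and expert rules for sequential diagnosis. *Proc. UAI*. arXiv:1304.2362.

Lín, V. (2013). Decision-theoretic troubleshooting: hardness of approximation. arXiv:1304.6551.

Luby, M., Sinclair, A. and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47.

Lyons, R. (1992). Random walks, capacity and percolation on trees. *Annals of Probability* 20.

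Srinivas, S. (1995). A polynomial algorithm for computing the optimal repair strategy in a system with independent component failures. *Proc. UAI*. arXiv:1302.4985.

Vomlelová, M. (2003). Complexity of decision-theoretic troubleshooting. *International Journal of Intelligent Systems* 18.
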